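# EXACT MULTIDIMENSIONAL PENALTY DCA AND GLOBAL INFEASIBILITY CERTIFICATES FOR GENERIC QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which infeasible points can be limits of the exact multidimensional penalty DCA when the upper bound on its penalty parameters is removed. Consider a quadratically constrained quadratic problem in $\mathbb R^d$ whose functions are written as differences of strongly convex quadratics, and suppose that the convex subproblems are solved without error. For almost all such data and almost all initial points and penalty parameters, we prove that if the iterates converge, then their limit is a *global* minimizer of the Euclidean norm of the constraint violation. Hence the limit is feasible whenever the problem is. If the limit is infeasible, the penalty parameter yields a certificate of infeasibility after finitely many iterations. For almost all data, an infeasible point attracts a set of positive measure precisely when it solves the semidefinite relaxation of the least violation problem. With arbitrarily small random errors in the subproblems, global optimality of limits holds almost surely for prescribed Hessians, generic affine terms and every initial point. Examples show that a scalar penalty parameter does not have this property, and that the iterates need not converge.

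*2020 Mathematics Subject Classification.* 65K05, 90C20, 90C22, 90C26.

*Key words and phrases.* DC optimization, DCA, exact penalty function, quadratic constraints, infeasibility detection.

## 1. Introduction

Exact penalty versions of the DCA (Difference-of-Convex functions Algorithm) handle nonconvex constraints by solving a sequence of convex problems, and they can start from infeasible points [9, 13, 14]. Dolgopolik [10] proposed a version with an individual penalty parameter for each constraint. Following Burachik, Kaya and Price [3] (see also [8]), each parameter grows in proportion to the violation of its constraint, until it reaches a prescribed bound $\tau_{\max}$. By [10, Thm. 4.5], limit points of this method are generalised critical points of the penalty function. Such points may be infeasible, although one can sometimes leave them by raising the parameters of the violated constraints [10, Remark 4.3].

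Infeasible limits are a familiar feature of local methods. For nonconvex problems, the convergence theory of penalty, SQP and augmented Lagrangian methods shows that such a limit is stationary for some measure of infeasibility [2, 4, 6, 9]. This does not tell whether a feasible point exists. Global conclusions are available when the problem is convex [1, 5], or when nonconvex subproblems are solved globally [2, 3, 8].

To the best of our knowledge, it has not been asked *which infeasible points still attract the method of [10] when its penalty parameters may grow without bound*. The goal of this paper is to answer this question for smooth problems in $\mathbb R^d$ in which all constraints are penalized.

Let $f_k$ be the constraint functions and $r(x)$ the vector of signed violations. Consider an infeasible point $x_*$ at which no $f_k$ vanishes. We show that stability of $x_*$ is governed by the function $\sum_k r_k(x_*)f_k$. The point attracts an open set of initial data if it is a nondegenerate local minimizer of this function. If the Hessian has a negative eigenvalue there, the point is almost surely avoided, under either small random errors or a nonsingularity condition on the iteration.

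For quadratic constraints this local statement becomes global, since a local minimizer of a quadratic function is a global one. Our main result, Theorem 4.4, concerns generic quadratic data and almost all initial data. It states that an infeasible limit minimizes $\|r(\cdot)\|$ globally and comes with a proof that the problem is infeasible. It also identifies the attracting infeasible points through Shor's relaxation [17]. The method solves only convex subproblems and makes no search for negative curvature. We do not claim that it always converges. Quadratic feasibility is NP-hard, and Example 5.3 shows that convergence can fail.

Several ideas that we use come from elsewhere. Raising the weights of violated constraints to destroy local minima is the principle of the breakout method [15] and of the continuous-time satisfiability solver of [11]. Our avoidance proof follows the scheme of [12, 16], in which a thin set of trapped states is pulled back by the iteration. That scheme needs the iteration to be nonsingular, which nonsmooth subproblems can spoil. In [7] this is repaired by damping the step. Here we prove that the undamped step is nonsingular for generic data.

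The paper is organized as follows. Section 2 describes the method and gives a first-order condition for infeasible limits. Their stability is analysed in Section 3. Quadratic constraints are treated in Section 4, and Section 5 contains examples.

## 2. The method and infeasible stationary points

Consider the problem

$$
\begin{aligned}
&\text{minimize}\quad f_0(x)=g_0(x)-h_0(x),\qquad x\in\mathbb R^d,\\
&\text{subject to}\quad f_i(x)=g_i(x)-h_i(x)\le 0,\quad i\in\mathcal I,\\
&\phantom{\text{subject to}}\quad f_j(x)=g_j(x)-h_j(x)=0,\quad j\in\mathcal E,
\end{aligned}\tag{$\mathcal P$}
$$

where $\mathcal I$ and $\mathcal E$ partition $\{1,\dots,m\}$. The feasible set may be empty. Except in Proposition 4.6, the following assumption is in force.

**Assumption 2.1.** All $g_k,h_k$ are convex and twice continuously differentiable, and $g_0$ is strongly convex. For each $k\ge1$, either $g_k$ and $h_k$ are both affine, or both have positive definite Hessians everywhere.

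For smooth convex $g_k,h_k$ this can be arranged by adding $\|x\|^2$ to both. Throughout, $\|\cdot\|$ is the Euclidean norm. Put

$$
r_i(x)=\max\{f_i(x),0\}\ \ (i\in\mathcal I),\qquad r_j(x)=f_j(x)\ \ (j\in\mathcal E),\qquad \psi_k(x)=|r_k(x)|.
$$

The penalty function with parameter $\tau\in\mathbb R^m_{++}$ is $\Psi_\tau=f_0+\langle\tau,\psi\rangle$. To build its convex majorant at a point $y$, define

$$
\begin{aligned}
\phi_k^+(z,y)&=g_k(z)-h_k(y)-\langle\nabla h_k(y),z-y\rangle, && 0\le k\le m,\\
\phi_j^-(z,y)&=h_j(z)-g_j(y)-\langle\nabla g_j(y),z-y\rangle, && j\in\mathcal E,
\end{aligned}
$$

and $\phi_i^-=0$ for $i\in\mathcal I$. Set

$$
\mu_k=\max\{\phi_k^+,\phi_k^-\},\qquad M_\tau(z,y)=\phi_0^+(z,y)+\sum_{k=1}^m\tau^{(k)}\mu_k(z,y).
$$

Up to a term independent of $z$, this is the function [10, (3.1)]. By convexity,

$$
\mu_k(z,y)\ge\psi_k(z),\qquad M_\tau(z,y)\ge\Psi_\tau(z),\qquad M_\tau(y,y)=\Psi_\tau(y).\tag{2.1}
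$$

The function $M_\tau(\cdot,y)$ is strongly convex, uniformly in $(y,\tau)$. It therefore has a unique minimizer $T(y,\tau)$, which depends continuously on $(y,\tau)$.

Fix a locally Lipschitz function $\gamma\colon\mathbb R^m_+\setminus\{0\}\to(0,\infty)$. Put $u(x)=\gamma(\psi(x))\psi(x)$ for infeasible $x$, and $u(x)=0$ for feasible $x$.

---

**Algorithmic Pattern 1:** Exact multidimensional penalty DCA without an upper bound

**Initialization.** Take $x_0\in\mathbb R^d$ and $\tau_0\in\mathbb R^m_{++}$. For $n=0,1,\dots$ perform the following two steps.

**Main Step.** Set $x_{n+1}=T(x_n,\tau_n)+\zeta_n$, where $\zeta_n$ is the error made in solving the subproblem.

**Penalty Update.** Set $\tau_{n+1}=\tau_n+u(x_{n+1})$.

---

We consider two regimes. In the *error-free* regime, $\zeta_n=0$. In the regime of *random errors*, the $\zeta_n$ are independent, each has a Lebesgue density, and $\|\zeta_n\|\le\beta_n$ for some numbers $\beta_n\to0$. These numbers may be arbitrarily small.

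*Remark* 2.2. The error-free method is the method of [10] with $\tau_{\max}=\infty$. The choices $\gamma\equiv\varkappa$ and $\gamma(\psi)=\varkappa/\|\psi\|$ from [10, Remark 3.1] are both admissible. With random errors we do not impose the requirement of [10] that every step decrease $M_{\tau_n}(\cdot,x_n)$.

Introduce

$$
\Phi(x)=\tfrac12\|r(x)\|^2,\qquad Q(x)=\sum_{k=1}^m r_k(x)\nabla^2f_k(x).
$$

The function $\Phi$ is continuously differentiable, with $\nabla\Phi=\sum_k r_k\nabla f_k$.

**Definition 2.3.** An infeasible point $x_*$ is *stationary* if $\nabla\Phi(x_*)=0$, and *strict* if $f_k(x_*)\ne0$ for all $k\ge1$. It is *attracting* if the error-free iterates converge to $x_*$ for a set of $(x_0,\tau_0)$ of positive Lebesgue measure.

Although the penalty term is of $\ell_1$ type, infeasible limits are stationary for the Euclidean measure $\Phi$.

**Lemma 2.4.** *Let $\zeta_n\to0$ and $\psi(x_n)\to\bar\psi\ne0$. Then $\tau_n/n\to p:=\gamma(\bar\psi)\bar\psi$. If, along a subsequence, both $x_n$ and $x_{n+1}$ converge to $x_*$, then $x_*$ is stationary.*

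*Proof.* The first statement holds because $\tau_{n+1}-\tau_n\to p$. For every $z$ one has $M_{\tau_n}(x_{n+1}-\zeta_n,x_n)\le M_{\tau_n}(z,x_n)$. Divide by $n$ and pass to the limit along the subsequence. This shows that $x_*$ minimizes $\sum_kp_k\mu_k(\cdot,x_*)$.

If $p_k>0$, then $\phi_k^+(x_*,x_*)\ne\phi_k^-(x_*,x_*)$. Hence $\mu_k(\cdot,x_*)$ is differentiable at $x_*$, with gradient $\operatorname{sign}(r_k(x_*))\nabla f_k(x_*)$. Since $p$ is a positive multiple of $\psi(x_*)$, one obtains $\nabla\Phi(x_*)=0$. □

## 3. Convergence analysis

Let us describe the main step near a strict infeasible point $x_*$. Put $W=\{k\mid r_k(x_*)\ne0\}$. For $k\in W$ let $(G_k,H_k)=(g_k,h_k)$ if $f_k(x_*)>0$, and $(G_k,H_k)=(h_k,g_k)$ otherwise.

By strictness there is an open ball $U$ centred at $x_*$ such that, on $U\times U$, each maximum $\mu_k$ is attained by one fixed branch. In particular, $\mu_k=0$ there for $k\notin W$. By convexity, for $y,z\in U$ one has $z=T(y,\tau)$ if and only if

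$$
\nabla g_0(z)-\nabla h_0(y)+\sum_{k\in W}\tau^{(k)}\big(\nabla G_k(z)-\nabla H_k(y)\big)=0.\tag{3.1}
$$

Define the positive semidefinite matrices

$$
P=\sum_{k\in W}\psi_k(x_*)\nabla^2G_k(x_*),\qquad R=\sum_{k\in W}\psi_k(x_*)\nabla^2H_k(x_*).
$$

Then $P-R=Q(x_*)$. If $Q(x_*)\ne0$, some constraint in $W$ is not affine, and so $P\succ0$ by Assumption 2.1. In this case $B=P^{-1}R$ is self-adjoint and positive semidefinite for the inner product $\langle P\cdot,\cdot\rangle$. We denote the corresponding norm by $|\cdot|$.

**Lemma 3.1.** *Let $x_*$ be a strict infeasible point at which $Q(x_*)$ has a negative eigenvalue. There exist $\rho>0$ and $N\ge1$ with the following property. Fix $n_0\ge N$, a vector $\sigma\in\mathbb R^m_{++}$, and errors with $\|\zeta_n\|\le\rho$ for $n\ge n_0$. Start the method at time $n_0$ from $(x_{n_0},\tau_{n_0})=(x,\sigma+u(x))$. Then the set of those $x$ for which*

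$$
\|x_n-x_*\|\le\rho,\qquad \|\tau_n/n-u(x_*)\|\le\rho\qquad\forall n\ge n_0\tag{3.2}
$$

*has Lebesgue measure zero.*

*Proof.* The largest eigenvalue $\Lambda$ of $B$ exceeds $1$, because $P-R$ is not positive semidefinite. Let $E^+$ be its eigenspace, and choose $\Lambda'\in[1,\Lambda)$ no smaller than the other eigenvalues. Put

$$
\kappa=\frac{\Lambda-\Lambda'}2,\qquad \lambda=\Lambda-\kappa=\Lambda'+\kappa>1,\qquad K=\frac{2L\lambda}{\lambda-1},
$$

where $L$ is a Lipschitz constant of $u$ near $x_*$ with respect to $|\cdot|$.

Take two trajectories satisfying (3.2), with the same $\sigma$ and the same errors. Put $e_n=x_n-x_n'$ and $\delta_n=\tau_n-\tau_n'$. For small $\rho$, both trajectories obey (3.1) with $y=x_n$ and $z=x_{n+1}-\zeta_n$. Subtract the two equations, divide by $n\gamma(\psi(x_*))$, and use the integral mean value formula. This gives

$$
P_ne_{n+1}=R_ne_n+O(\|\delta_n\|/n),
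$$

where $P_n$ and $R_n$ are uniformly as close to $P$ and $R$ as we wish, provided $\rho$ is small and $N$ is large. Consequently,

$$
|e_{n+1}-Be_n|\le\eta|e_n|+C\|\delta_n\|/n,\qquad \|\delta_{n+1}\|\le\|\delta_n\|+L|e_{n+1}|.\tag{3.3}
$$

Here $C$ stays fixed as $\rho$ decreases and $N$ increases, while $\eta$ becomes arbitrarily small. Choose $\rho$ and $N$ so that $2\eta+CK/N\le\kappa$.

Let $a_n$ and $b_n$ be the norms of the components of $e_n$ in $E^+$ and in its orthogonal complement. Suppose that $0\ne e_{n_0}\in E^+$. We prove by induction that

$$
b_n\le a_n,\qquad\|\delta_n\|\le Ka_n.\tag{3.4}
$$

For $n=n_0$ this holds because $b_{n_0}=0$ and $\delta_{n_0}=u(x_{n_0})-u(x'_{n_0})$. If it holds for $n$, then (3.3) gives $|e_{n+1}-Be_n|\le\kappa a_n$. Hence $a_{n+1}\ge\lambda a_n\ge b_{n+1}$, and

$$
\|\delta_{n+1}\|\le Ka_n+2La_{n+1}\le(K/\lambda+2L)a_{n+1}=Ka_{n+1}.
$$

Thus (3.4) holds for all $n$, and $a_n\to\infty$. This contradicts (3.2).

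The Borel set in the statement therefore meets each line parallel to a fixed nonzero vector of $E^+$ in at most one point. By Fubini's theorem it is a null set. □

Call the main step *nonsingular* if the preimage of every null set under the map $(y,\tau)\mapsto(T(y,\tau),\tau)$ is a null set.

**Theorem 3.2.** *Let $\mathcal U$ be the set of strict infeasible points at which $Q$ has a negative eigenvalue.*

1. *With random errors, for every $(x_0,\tau_0)$, the sequence $\{x_n\}$ almost surely does not converge to a point of $\mathcal U$.*
2. *If the main step is nonsingular, then for almost all $(x_0,\tau_0)$ the error-free sequence $\{x_n\}$ does not converge to a point of $\mathcal U$.*

*Proof.* For $x_*\in\mathcal U$ take $\rho$ from Lemma 3.1. Choose an open neighbourhood of $x_*$ consisting of infeasible points $x$ with $\|x-x_*\|<\rho$ and $\|u(x)-u(x_*)\|<\rho$. Countably many such neighbourhoods cover $\mathcal U$.

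Suppose that $x_n$ converges to a point of one of these neighbourhoods. By Lemma 2.4, condition (3.2) then holds for all sufficiently large $n_0$. It is therefore enough to show that (3.2) is negligible for one fixed $x_*$ and one fixed large $n_0$.

1\. Condition on all errors other than $\zeta_{n_0-1}$. Then $\sigma=\tau_{n_0-1}$ and the future errors are fixed, while $x_{n_0}$ has a density. By Lemma 3.1, condition (3.2) has probability zero.

2\. By Lemma 3.1 and Fubini's theorem, the pairs $(x_{n_0},\tau_{n_0-1})$ leading to (3.2) form a null set. This pair is obtained from $(x_0,\tau_0)$ by alternately applying the maps

$$
(y,\tau)\mapsto(T(y,\tau),\tau)\qquad\text{and}\qquad(x,\sigma)\mapsto(x,\sigma+u(x)).
$$

Preimages of null sets under the first map are null by assumption. The same is true for the second map, which translates each $x$-section. □

The next theorem is a converse.

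**Theorem 3.3.** *Let $x_*$ be a strict infeasible stationary point with $Q(x_*)\succ0$. Then the error-free iterates converge to $x_*$ for a nonempty open set of $(x_0,\tau_0)$.*

*Proof.* Write $Q=Q(x_*)$, $F=(G_k-H_k)_{k\in W}$, $\bar F=F(x_*)$, and let $J$ be the Jacobian of $F$ at $x_*$. Stationarity means that $J^T\bar F=0$. The matrix $B=I-P^{-1}Q$ has norm $\theta<1$ with respect to $|\cdot|$.

Choose $t_0>0$, put $\gamma_n=\gamma(\psi(x_{n+1}))$, and define

$$
t_{n+1}=t_n+\gamma_n,\qquad a_n=\frac{\gamma_n}{t_{n+1}},\qquad q_n=\frac{(\tau_n^{(k)})_{k\in W}}{t_n}-\bar F,\qquad w_n=x_n-x_*+Q^{-1}J^Tq_n.
$$

Suppose that $(w_n,q_n,1/t_n)$ is small. Below, $\epsilon_n$ stands for various vectors of norm at most $\eta(|w_n|+\|q_n\|)+C/t_n$. The constant $C$ is fixed, and $\eta$ is arbitrarily small when $(w_n,q_n,1/t_n)$ is small enough.

Divide (3.1) by $t_n$ and apply the implicit function theorem. Since $BQ^{-1}+P^{-1}=Q^{-1}$, we obtain

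$$
x_{n+1}-x_*=B(x_n-x_*)-P^{-1}J^Tq_n+\epsilon_n=Bw_n-Q^{-1}J^Tq_n+\epsilon_n.
$$

In particular, $x_{n+1}$ is close to $x_*$, so $\gamma_n$ lies between two positive constants. The penalty update reads $q_{n+1}=(1-a_n)q_n+a_n(F(x_{n+1})-\bar F)$, and hence $q_{n+1}-q_n=O(1/t_n)$. It follows that

$$
w_{n+1}=Bw_n+\epsilon_n,\qquad q_{n+1}=\big[I-a_n(I+JQ^{-1}J^T)\big]q_n+a_n(JBw_n+\epsilon_n).
$$

For small $a_n$, the matrix in brackets has norm at most $1-a_n$.

Take $K\ge1$ with $\|JBw\|\le\frac K4|w|$ for all $w$, and put

$$
\omega_n=\max\{K|w_n|,\ \|q_n\|,\ C'/t_n\}.
$$

Choose first $C'$ large and then $\bar\omega>0$ small. Whenever $\omega_n\le\bar\omega$, we then have $a_n\le1-\theta$, and every $\epsilon_n$ has norm at most $\min\{\frac14,\frac{1-\theta}{2K}\}\,\omega_n$. Therefore

$$
K|w_{n+1}|\le\frac{1+\theta}2\,\omega_n,\qquad \|q_{n+1}\|\le\Big(1-\frac{a_n}2\Big)\omega_n,\qquad \frac{C'}{t_{n+1}}\le(1-a_n)\,\omega_n.
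$$

So $\omega_{n+1}\le(1-a_n/2)\omega_n$. If $\omega_0<\bar\omega$, this holds for all $n$, and $\omega_n\to0$ because $\sum a_n=\infty$. For large $t_0$, the inequality $\omega_0<\bar\omega$ defines a nonempty open set of $(x_0,\tau_0)$. □

*Remark* 3.4. At a strict point one has $\nabla^2\Phi=Q+J^TJ$. The stability condition $Q\succeq0$ omits the Gauss–Newton term $J^TJ$, so it is stronger than the second-order necessary condition for minimizing $\Phi$. Even a nondegenerate local minimizer of $\Phi$ can belong to $\mathcal U$ (see Example 5.1).

## 4. Quadratic constraints

In this section

$$
f_k(x)=\tfrac12\langle Q_kx,x\rangle+\langle b_k,x\rangle+c_k,\qquad k=1,\dots,m,\tag{4.1}
$$

with symmetric matrices $Q_k$ that may be indefinite. Put $\hat f_k(x,Y)=\frac12\operatorname{tr}(Q_kY)+\langle b_k,x\rangle+c_k$. Shor's relaxation of the least violation problem is the convex problem

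$$
\underset{x,\,Y}{\text{minimize}}\ \ \frac12\sum_{i\in\mathcal I}\max\{\hat f_i(x,Y),0\}^2+\frac12\sum_{j\in\mathcal E}\hat f_j(x,Y)^2\quad\text{subject to}\quad Y\succeq xx^T.\tag{4.2}
$$

The following lemma is a standard consequence of Lagrangian duality.

**Lemma 4.1.** *For an infeasible point $x_*$ the following statements are equivalent:*

1. *$x_*$ is stationary and $Q(x_*)\succeq0$;*
2. *$\ell(x):=\sum_kr_k(x_*)f_k(x)\ge\|r(x_*)\|^2$ for all $x\in\mathbb R^d$;*
3. *$(x_*,x_*x_*^T)$ solves problem (4.2).*

*If they hold, then $x_*$ is a global minimizer of $\|\psi\|$, and it is the only one when $Q(x_*)\succ0$.*

*Proof.* The quadratic function $\ell$ has value $\|r(x_*)\|^2$, gradient $\nabla\Phi(x_*)$ and Hessian $Q(x_*)$ at $x_*$. Hence statements 1 and 2 are equivalent.

Problem (4.2) is convex with a differentiable objective. So statement 3 holds if and only if $(x_*,x_*x_*^T)$ minimizes the affine function

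$$
\sum_kr_k(x_*)\hat f_k(x,Y)=\ell(x)+\tfrac12\operatorname{tr}\big(Q(x_*)(Y-xx^T)\big)
$$

subject to $Y\succeq xx^T$. This follows from statements 1 and 2. Conversely, it implies statement 2 on taking $Y=xx^T$.

Finally, $\ell(x)\le\langle\psi(x_*),\psi(x)\rangle\le\|\psi(x_*)\|\,\|\psi(x)\|$. Together with statement 2, which is a strict inequality for $x\ne x_*$ when $Q(x_*)\succ0$, this gives the last assertion. □

Next we verify the hypotheses of Section 3 for generic data. We repeatedly use the fact that a $C^1$ map between open subsets of spaces of equal dimension takes null sets to null sets.

**Lemma 4.2.** *Fix $Q_1,\dots,Q_m$. For almost all $(b_k,c_k)_{k=1}^m$, every infeasible stationary point is strict, and there are at most countably many such points. If all $Q_k$ are nonsingular, then for almost all $(b_k,c_k)_{k=1}^m$ the matrix $Q(x_*)$ is also nonsingular at each such point.*

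*Proof.* Fix a nonempty set $W\subseteq\{1,\dots,m\}$ and an index $i\in W$. Take as free variables

$$
x\in\mathbb R^d,\qquad(\varrho_k)_{k\in W}\in(\mathbb R\setminus\{0\})^W,\qquad(b_k)_{k\ne i},\qquad(c_k)_{k\notin W}.
$$

The equations $\sum_{k\in W}\varrho_k(Q_kx+b_k)=0$ and $f_k(x)=\varrho_k$, $k\in W$, determine $b_i$ and $(c_k)_{k\in W}$ as smooth functions of these variables. We obtain a smooth map $\Theta$ from the free variables to $(b_k,c_k)_{k=1}^m$. Both spaces have dimension $m(d+1)$. Each infeasible stationary point whose set of violated constraints is $W$ gives a point of the fibre of $\Theta$ over the data.

For $j\notin W$, the equation $f_j(x)=0$ determines the free variable $c_j$. It thus defines a null set, whose image under $\Theta$ is null. This proves strictness. By Sard's theorem almost all fibres are discrete, which proves countability. If $Q_i$ is nonsingular, then $\det\sum_{k\in W}\varrho_kQ_k$ is a nonzero polynomial in $\varrho$, and the image of its zero set is null as well. There are finitely many choices of $W$. □

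Now let the objective and the decompositions be quadratic too:

$$
g_k(x)=\tfrac12\langle P_kx,x\rangle+\langle b_k,x\rangle+c_k,\qquad h_k(x)=\tfrac12\langle R_kx,x\rangle,\qquad P_k,R_k\succ0,\quad 0\le k\le m.\tag{4.3}
$$

Nothing is lost by omitting affine terms from $h_k$, since moving them into $g_k$ does not change $M_\tau$. The *data* $(P_k,R_k,b_k,c_k)_{k=0}^m$ range over an open subset of a Euclidean space, and "almost all" refers to Lebesgue measure on this set.

The minimizer $T(y,\tau)$ typically lies on a kink of $M_\tau(\cdot,y)$, and this can make the main step singular. For example, the kink of an affine constraint can send an open set of points $y$ into a single hyperplane. Generic data do not behave in this way.

**Lemma 4.3.** *For almost all data (4.3) the main step is nonsingular.*

*Proof.* Put $\chi_k=\phi_k^+-\phi_k^-$. Explicitly,

$$
\chi_k(z,y)=\begin{cases}f_k(z)+\frac12\langle R_k(z-y),z-y\rangle,&k\in\mathcal I,\\[2pt] 2f_k(z)-\frac12\langle(P_k-R_k)(z-y),z-y\rangle,&k\in\mathcal E.\end{cases}
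$$

At $z=T(y,\tau)$ there exist $\alpha_k\in[0,\tau^{(k)}]$, with $\alpha_k=\tau^{(k)}$ if $\chi_k>0$ and $\alpha_k=0$ if $\chi_k<0$, such that

$$
\nabla_z\Big(\phi_0^++\sum_{k=1}^m\tau^{(k)}\phi_k^-+\sum_{k=1}^m\alpha_k\chi_k\Big)=0.\tag{4.4}
$$

These vectors $\alpha$ form a polytope, and we take one of its vertices. Then $S=\{k\mid0<\alpha_k<\tau^{(k)}\}$ has at most $d$ elements, and

$$
\chi_k(z,y)=0,\qquad k\in S.\tag{4.5}
$$

Fix $S$, and fix for each $k\notin S$ which of the values $0$ and $\tau^{(k)}$ is taken by $\alpha_k$. There are finitely many such patterns. For a fixed pattern, (4.4)–(4.5) is a system of $d+|S|$ polynomial equations. Its Jacobian determinant with respect to $(y,\alpha_S)$ is

$$
D=\det\begin{pmatrix}-\hat R&(\nabla_z\chi_k)_{k\in S}\\(\nabla_y\chi_k)_{k\in S}^T&0\end{pmatrix},
$$

where $\hat R$ equals $R_0$ plus a linear combination of the $P_k$ and $R_k$ with $k\ge1$.

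The determinant $D$ is a polynomial in $z,y,\alpha_S,\tau$ and the data, and it involves neither $b_0$ nor any $c_k$. We claim that it is not the zero polynomial. To check this we may use arbitrary symmetric matrices. Take $z\ne y$. Since $\nabla_y\chi_k$ equals $-R_k(z-y)$ or $(P_k-R_k)(z-y)$, we can choose the $R_k$, $k\in S$, so that these vectors are orthonormal. Next choose the $b_k$, $k\in S$, so that $\nabla_z\chi_k=\nabla_y\chi_k$. Finally choose $R_0$ so that $\hat R=I$. Then $D=\pm1$, which proves the claim.

Equations (4.4)–(4.5) express $b_0$ and $(c_k)_{k\in S}$ as polynomials in the remaining variables. Replacing $(z,\alpha_S)$ by $(b_0,c_S)$ and keeping all other variables thus defines a polynomial map between spaces of equal dimension. It takes the null set $\{D=0\}$ to a null set. By Fubini's theorem, almost all data have the following property: for almost all $(y,\tau)$, every solution $(z,\alpha_S)$ of the system for every pattern satisfies $D\ne0$.

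Fix such data and a null set $Z$ of pairs $(z,\tau)$. By the implicit function theorem, the solutions with $D\ne0$ are covered by the graphs of countably many $C^1$ maps $(z,\tau)\mapsto(y,\alpha_S)$. Hence, apart from a null set, the pairs $(y,\tau)$ with $(T(y,\tau),\tau)\in Z$ lie in the images of $Z$ under countably many $C^1$ maps $(z,\tau)\mapsto(y,\tau)$. These images are null. □

We can now prove the main result.

**Theorem 4.4.** *For almost all data (4.3), the error-free method has the following properties.*

1. *For almost all $(x_0,\tau_0)$ the following holds. If $\{x_n\}$ is bounded and $\psi(x_n)$ converges to a nonzero vector, then $\{x_n\}$ converges to the unique global minimizer of $\|\psi\|$. In this case the problem $(\mathcal P)$ is infeasible, and for all sufficiently large $n$ this is certified by the inequality*
$$
\min_{x\in\mathbb R^d}\ \sum_{k=1}^m\operatorname{sign}\big(r_k(x_n)\big)\,\tau_n^{(k)}f_k(x)>0.\tag{4.6}
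$$
2. *For almost all $(x_0,\tau_0)$, if $\{x_n\}$ converges, then its limit is a global minimizer of $\|\psi\|$. In particular, the limit is feasible whenever $(\mathcal P)$ is feasible.*
3. *An infeasible point $x_*$ is attracting if and only if $(x_*,x_*x_*^T)$ solves problem (4.2). There is at most one such point.*

*Proof.* The matrices $Q_k=P_k-R_k$ are nonsingular for almost all data. The exceptional sets arising in the proof of Lemma 4.2 are semialgebraic in the full data, so Fubini's theorem applies to them. We may therefore assume that all conclusions of Lemmas 4.2 and 4.3 hold.

1\. Let $\psi(x_n)\to\bar\psi\ne0$, and take $k$ with $\bar\psi_k>0$. Since $P_k,R_k\succ0$, there is $c>0$ such that

$$
\mu_k(z,y)\ge\psi_k(z)+c\|z-y\|^2\qquad\text{whenever }\psi_k(z)>0.
$$

Together with (2.1) and the definition of $x_{n+1}$, this gives for large $n$

$$
\begin{aligned}
c\,\tau_n^{(k)}\|x_{n+1}-x_n\|^2&\le\Psi_{\tau_n}(x_n)-\Psi_{\tau_n}(x_{n+1})\\
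&=f_0(x_n)-f_0(x_{n+1})+\langle\tau_n,\psi(x_n)-\psi(x_{n+1})\rangle=o(n).
\end{aligned}
$$

By Lemma 2.4, $\tau_n^{(k)}/n$ has a positive limit. Hence $x_{n+1}-x_n\to0$, and so the set of limit points of the bounded sequence $\{x_n\}$ is connected. By Lemma 2.4 this set consists of infeasible stationary points, and by Lemma 4.2 it is at most countable. It is therefore a single point $x_*$.

The point $x_*$ is strict. By Theorem 3.2(2), $Q(x_*)\succeq0$ unless $(x_0,\tau_0)$ belongs to a fixed null set. As $Q(x_*)$ is nonsingular, it is positive definite. By Lemma 4.1, $x_*$ is the unique global minimizer of $\|\psi\|$.

By strictness, $\operatorname{sign}r_k(x_n)=\operatorname{sign}r_k(x_*)$ for all $k$ and large $n$. The quadratic function in (4.6), divided by $n$, then converges coefficientwise to $\gamma(\bar\psi)\ell$. The latter function has a positive definite Hessian and a positive minimum, so (4.6) holds for large $n$. At a feasible point the sum in (4.6) would be nonpositive.

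2\. A feasible limit is a global minimizer of $\|\psi\|$. An infeasible limit is covered by statement 1.

3\. If $x_*$ is attracting, the proof of statement 1 shows that it is stationary and that $Q(x_*)\succ0$. By Lemma 4.1, $(x_*,x_*x_*^T)$ solves (4.2) and $x_*$ is the only global minimizer of $\|\psi\|$.

Conversely, let $(x_*,x_*x_*^T)$ solve (4.2). By Lemmas 4.1 and 4.2, $x_*$ is a strict stationary point with $Q(x_*)\succ0$. It is attracting by Theorem 3.3. □

Inequality (4.6) can be tested with one Cholesky factorization, so it can serve as a stopping criterion.

Theorem 4.4 requires all coefficients to be generic. With random errors one can prescribe the objective function, the Hessians and the initial point, and affine constraints are allowed.

**Theorem 4.5.** *Let Assumption 2.1 hold and let the constraints have the form (4.1). Suppose that every infeasible stationary point is strict, which for any $Q_1,\dots,Q_m$ is the case for almost all $(b_k,c_k)_{k=1}^m$. Then, with random errors and for every $(x_0,\tau_0)$, almost surely the following holds: if $\{x_n\}$ converges, then its limit is a global minimizer of $\|\psi\|$.*

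*Proof.* The claim about almost all $(b_k,c_k)$ is part of Lemma 4.2. An infeasible limit $x_*$ is stationary by Lemma 2.4, and hence strict. By Theorem 3.2(1), almost surely $Q(x_*)\succeq0$. It remains to apply Lemma 4.1. □

Strictness cannot be dropped here (Example 5.2). It can be dispensed with if the method is modified by one trial point per iteration. The argument is then elementary and works in the nonsmooth Banach space setting of [10].

**Proposition 4.6.** *Let $(\mathcal P)$ be posed on a Banach space, with continuous convex $g_k,h_k$, and let $f_1,\dots,f_m$ be polynomials of degree at most two. Let $\{\xi_n\}$ be a sequence whose limit points cover a neighbourhood of zero. At iteration $n$, build the majorant, with arbitrary subgradients, at whichever of $x_n$ and $x_n+\xi_n$ has the smaller value of $\Psi_{\tau_n}$. Let $x_{n+1}$ minimize it to within $\varepsilon_n$, where $\{\varepsilon_n\}$ is bounded, and update $\tau_n$ as before. If $x_n\to x_*$, then $x_*$ is a global minimizer of $\|\psi\|$.*

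*Proof.* We may assume that $x_*$ is infeasible, so that $\tau_n/n\to u(x_*)$. The majorization property gives $\Psi_{\tau_n}(x_{n+1})\le\Psi_{\tau_n}(x_n+\xi_n)+\varepsilon_n$. Divide by $n$ and pass to a subsequence along which $\xi_n\to\xi$. For all small $\xi$ one obtains

$$
\langle\psi(x_*),\psi(x_*)\rangle\le\langle\psi(x_*),\psi(x_*+\xi)\rangle=\sum_kr_k(x_*)f_k(x_*+\xi).
$$

Thus $x_*$ is a local, and hence a global, minimizer of the quadratic function $\ell$. The last step of the proof of Lemma 4.1 completes the argument. □

*Remark* 4.7. Degree two is essential. The constraint $x^3-3x+3\le0$ is feasible. Yet with $h_1(x)=x^4+2x^2$ and $g_1=f_1+h_1$, the infeasible point $x=1$ is attracting by Theorem 3.3.

## 5. Illustrative examples

All three examples are one-dimensional and have the feasible set $[1,\infty)$. We use quadratic decompositions satisfying Assumption 2.1, with $h_k=0$ for the objective and for affine constraints.

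**Example 5.1.** Consider the problem

$$
\text{minimize}\ \ (x-2)^2\quad\text{subject to}\quad 1-x^2\le0,\qquad\tfrac12(1-x)\le0.
$$

Take first a scalar parameter $\tau=(c,c)$ with $c\ge6$. The one-sided derivatives of $\Psi_\tau$ at the infeasible point $-1$ are $-6-c/2$ and $-6+3c/2$. Hence, for $z$ and $y$ near $-1$ and with a constant $C$ independent of $c$,

$$
\Psi_\tau(z)\ge\Psi_\tau(-1)+\tfrac c4|z+1|,\qquad M_\tau(-1,y)\le\Psi_\tau(-1)+Cc(y+1)^2.
$$

By (2.1) and the convexity of $M_\tau(\cdot,y)$, one has $|T(y,\tau)+1|\le4C(y+1)^2$. So the scalar penalty DCA converges to $-1$ from all nearby points, however its parameter $c_n\ge6$ is updated. The same argument applies to slightly perturbed data. It also applies to the method of [10] once both parameters have reached a bound $\tau_{\max}\ge6$.

The function $\Phi$ has two infeasible stationary points, $(-2\pm\sqrt2)/4$, and the smaller one is a nondegenerate local minimizer. Both points are strict, and $Q<0$ at each. By Theorem 4.5, Algorithmic Pattern 1 with random errors almost surely has no infeasible limit.

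Table 1 shows an error-free run from the point $-1$, with $g_1(x)=1+x^2/6$, $h_1(x)=7x^2/6$ and $\gamma\equiv10$. All entries are exact, and $x_5$ is the global solution.

*Table 1. Iterates of Algorithmic Pattern 1 for Example 5.1.*

| $n$ | $x_n$ | $\psi(x_n)$ | $\tau_n$ |
|---|---|---|---|
| 0 | −1 | (0, 1) | (6, 6) |
| 1 | −1 | (0, 1) | (6, 16) |
| 2 | −0.5 | (0.75, 0.75) | (13.5, 23.5) |
| 3 | 0 | (1, 0.5) | (23.5, 28.5) |
| 4 | 1 | (0, 0) | (23.5, 28.5) |
| 5 | 2 | (0, 0) | (23.5, 28.5) |

**Example 5.2.** The conclusion of Theorem 4.5 can fail for exceptional data. Consider the problem

$$
\text{minimize}\ \ x^2\quad\text{subject to}\quad1-x^2\le0,\qquad x-x^2\le0,\qquad-x\le0.
$$

The infeasible point $0$ is stationary but not strict. One has $T(0,\tau)=0$, since every term of $M_\tau(\cdot,0)$ is minimal at $0$. For $y\ne0$, the left and right derivatives of $M_\tau(\cdot,y)$ at $0$ equal $\tau^{(2)}-\tau^{(3)}$ and $\tau^{(2)}$, up to terms of order $(1+\|\tau\|)|y|$.

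Take $x_0=0$, $\tau_0=(1,1,2)$, $\gamma\equiv1$ and $|\zeta_n|\le\beta(n+1)^{-2}$ with small $\beta>0$. By induction:

- $\tau_n^{(1)}\le n+1$;
- $\tau_n^{(2)}$ and $\tau_n^{(3)}$ stay within $2\beta$ of their initial values;
- $T(x_n,\tau_n)=0$, so that $x_{n+1}=\zeta_n$.

Thus the iterates converge to the infeasible point $0$.

**Example 5.3.** The absence of infeasible limits does not guarantee that a feasible point is found. Consider the problem

$$
\text{minimize}\ \ (x+2)^2\quad\text{subject to}\quad-x-1\le0,\qquad(x+2)(1-x)\le0.
$$

Let $y\le-1/2$ and $z=\max\{y,-1\}$. Every term of $M_\tau(\cdot,y)$ has a nonnegative right derivative at $z$. Hence $T(y,\tau)\le\max\{y,-1\}$ for every $\tau$. If $x_0\le-1$ and $\sum_n\beta_n\le1/2$, it follows that $x_n\le-1/2$ for all $n$.

The only infeasible points that are not strict are $-2$ and $-1$, and neither is stationary. By Theorem 4.5, with random errors the sequence $\{x_n\}$ almost surely does not converge.

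Two questions remain open. The first is whether the conclusion of Theorem 4.4 has an analogue when only the averages $\tau_n/n$ are assumed to converge. The second is to identify classes of nonconvex quadratic systems on which the behaviour of Example 5.3 cannot occur.
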